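# ResetSGD: The Optimal Rate of Importance-Sampled Stochastic Gradient Descent with Non-Convergent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

When the weights of importance sampling (IS) converge almost surely, averaged stochastic gradient descent (SGD) has an error of order $k^{-1/2}$, and the HeteRSGD algorithm of Chen et al. (2023) attains the best constant per unit of sampling cost. We ask what is optimal when the weights need not converge and obey only the slowly vanishing floor $w_k/n$ that HeteRSGD itself uses. The answer is a different rate. On every smooth, strongly convex problem with noise at the optimum, an error $O_p(\epsilon_k)$ is attainable if and only if $\epsilon_k\gg\sqrt{w_k/k}$. Our sampler, ResetSGD, uses neither gradient norms nor costs, and works by occasionally increasing the variance. We also determine the optimal rate in $L^q$ for $0<q\le2$, which changes form at $q=1$. For the last iterate with step size $\alpha_k$, the usual rate $\sqrt{\alpha_k}$ improves to $\sqrt{\alpha_kw_k}$ up to an arbitrarily small power of $k$, and this exponent is optimal.

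## 1 INTRODUCTION

This paper concerns the minimization of a finite sum,

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1.1}$$

where one evaluation of $\nabla f_i$ has mean cost $c_i$. IS-based SGD draws component $i$ at iteration $k$ with probability $p_i^k$ and divides its gradient by $np_i^k$. Chen et al. (2023) study this template under a floor $p_i^k\ge w_k/n$ with $w_k\to0$. They prove central limit theorems (CLTs) scaled by the cumulative cost, and design HeteRSGD to minimize the limiting error.

They describe HeteRSGD as optimal among all IS-based schemes. Their comparison, however, covers only schemes whose weights converge almost surely (their Assumption 4.5). This leaves a question:

*How fast can IS-based SGD converge if its weights may vary in any way above the floor?* (P)

One might expect no gain in the rate, because every step is unbiased and has variance bounded away from zero. But the sampler can observe how much total weight it has given to each component. The imbalance is a martingale whose speed the sampler controls, and lowering $p_i^k$ to the floor multiplies its variance by about $1/w_k$. A fast martingale soon returns to zero, where it can be slowed down again. Rare bursts of high variance can therefore erase accumulated noise.

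For floors that decay as a small power of $k$, we answer (P) as follows.

1. ResetSGD has a Laplace limit law on a scale polynomially smaller than that of HeteRSGD, on every instance (Theorem 4.1). The gradient estimator, step sizes and averaging are unchanged.
2. We prove a lower bound for all adaptive schemes, including those that know $f$. It gives the exact set of attainable rates in probability and the optimal rates in $L^q$ (Theorems 4.2–4.4). It also shows the price: a smaller median error forces a larger mean error.
3. We determine the optimal exponent for the last iterate, using a second sampler that cancels polynomial moments of the noise (Theorem 5.1).

**Related Work** Adaptive IS for SGD usually aims at variance-minimizing weights (Papa et al., 2015; El Hanchi et al., 2022; Aolaritei et al., 2025), and improves constants. Mohri et al. (2026) give finite-time cost bounds and a worst-case lower bound in which $n$ grows with the accuracy. Our instance is fixed. Control variates (Johnson and Zhang, 2013) and random reshuffling (Gürbüzbalaban et al., 2021) give faster rates for finite sums, but leave the template in (P).

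The closest mathematical work is on controlled martingales. Gurel-Gurevich et al. (2013) and Armstrong and Zeitouni (2016) show that a martingale with a bounded ratio of variances can be unusually concentrated at one prescribed time. From the former we borrow the control "fast until zero, then slow" and its use on geometrically shrinking intervals. Our problem needs concentration at all large times, sharp dependence on a diverging variance ratio, and control of discounted sums with an unknown discount. The Laplace law for diffusion with random resets is due to Evans and Majumdar (2011). Our moment cancellation is analogous to high-order sigma-delta quantization (Daubechies and DeVore, 2003).

**Organization** Section 2 turns (P) into a control problem and Section 3 defines ResetSGD. Sections 4 and 5 treat the averaged and last iterates. Section 6 discusses limitations. All proofs are in the appendices.

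## 2 IS AS A CONTROL PROBLEM

**Notations** We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$, and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. The relation $X_k=O_p(\epsilon_k)$ means that $X_k/\epsilon_k$ is tight. The symbol $\mathbb E_k$ denotes expectation given the history up to and including the choice of $p^k$.

**Algorithm 1** IS-based SGD

**Require:** deterministic $x_1$, step sizes $\alpha_k$, batch size $b$. For $k=1,2,\dots$:

1. Choose a probability vector $p^k$.
2. Draw $b$ independent indices from $p^k$. Let $N_i^k$ count the draws of $i$.
3. Set $g_k=\frac1b\sum_i\frac{N_i^k}{np_i^k}\nabla f_i(x_k)$ and $x_{k+1}=x_k-\alpha_kg_k$.

A scheme is *admissible* if $p_i^k\ge w_k/n$ for all $i,k$. Its weights may depend on the past, on auxiliary randomness, and on full knowledge of the problem. Three assumptions hold throughout.

**Assumption 2.1.** *The function $f$ is $\mu$-strongly convex with a Lipschitz Hessian, and each $f_i$ is $L$-smooth. At the minimizer $x^\ast$, some $\nabla f_i(x^\ast)$ is nonzero.*

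**Assumption 2.2.** *Successive evaluations of $\nabla f_i$ have identically distributed positive costs with finite mean $c_i$, each independent of everything preceding it.*

**Assumption 2.3.** *We have $\alpha_k=\alpha_1k^{-\beta}$ and $w_k=w_1k^{-\eta}$, with $\alpha_1>0$, $w_1\in(0,1]$, $\beta\in(1/2,1)$ and*

$$0<\eta<\min\Big\{\frac{2\beta-1}3,\ \frac{1-\beta}2\Big\}.$$

These inequalities imply $5\eta<\beta$ and $7\eta<1$. They also imply the conditions on $\alpha_k,w_k$ in the CLT of Chen et al. (2023, Theorem 4.8).

Let $\bar x_k=\frac1k\sum_{j\le k}x_j$ and $\mathrm{err}_k=\|\nabla f(\bar x_k)\|$. Up to constant factors, $\mathrm{err}_k$ equals both $\|\bar x_k-x^\ast\|$ and $(f(\bar x_k)-f(x^\ast))^{1/2}$. Let $\mathrm{cost}_k$ be the cost of the first $k-1$ iterations. Every scheme has $\mathbb E\,\mathrm{cost}_k\asymp k$, so rates in $k$ are also rates in expected cost.

Put $H=\nabla^2f(x^\ast)$ and $v_i=\nabla f_i(x^\ast)/n$. With $0/0=0$, the efficiency metric of Chen et al. is

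$$\rho(p)=c(p)\operatorname{Tr}G(p),\qquad c(p)=\sum_ip_ic_i,\qquad G(p)=\sum_i\frac{v_iv_i^T}{p_i}.$$

Its minimizer is $p^\ast_{Hete}\propto(\|v_i\|/\sqrt{c_i})_i$. Define the noise at the optimum, its sum and its discounted sum by

$$\xi_k^\ast=\frac1b\sum_i\frac{N_i^k}{p_i^k}v_i,\qquad S_k=\sum_{j\le k}\xi_j^\ast,\qquad y_{k+1}=(I-\alpha_kH)y_k-\alpha_k\xi_k^\ast,\quad y_1=0.$$

**Lemma 2.4.** *Uniformly over admissible schemes,*

$$\|\nabla f(\bar x_k)+S_k/k\|_{L^2}=o\big(\sqrt{w_k/k}\big),\qquad \|x_k-x^\ast-y_k\|_{L^2}=o\big(\sqrt{\alpha_kw_k}\big).$$

The sampler can control $S_k$ without knowing the $v_i$. For $i<n$, define the *balance* $Y_i^k$ by

$$\zeta_i^k=\frac1b\Big(\frac{N_i^k}{p_i^k}-\frac{N_n^k}{p_n^k}\Big),\qquad Y_i^k=\sum_{j\le k}\zeta_i^j.$$

Since $\sum_iv_i=0$,

$$\xi_k^\ast=\sum_{i<n}\zeta_i^kv_i,\qquad S_k=\sum_{i<n}Y_i^kv_i.\tag{2.1}$$

Each balance is a martingale. A standard gambler's-ruin estimate bounds its return time.

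**Lemma 2.5.** *Let $X_0,\dots,X_s$ be a martingale with deterministic $X_0$ and increments bounded by $J$. Let $\tau$ be the first $t\ge1$ with $X_tX_0\le0$, or $\infty$ if there is none. Suppose each increment up to $\tau$ has conditional variance at least $\sigma^2$. Then $|X_\tau|\le J$ on $\{\tau\le s\}$, and*

$$\mathbb E|X_{t\wedge\tau}|\le|X_0|+2J\quad(t\le s),\qquad \mathbb P(\tau>s)\le\frac{4(|X_0|+J)}{\sigma\sqrt s}.$$

## 3 THE ResetSGD ALGORITHM

Fix a probability vector $\pi$ with positive entries, for example the uniform one. Given a set $T\subseteq\{1,\dots,n-1\}$ of *throttled* indices, use

$$p_i^k=\frac{w_k}n+(1-w_k)\pi_i\mathbf 1_{\{i\notin T\}}\quad(i<n),\qquad p_n^k=1-\sum_{i<n}p_i^k.\tag{3.1}$$

These weights are admissible. We have $\mathbb E_k\zeta_i^k=0$ and $\mathbb E_k(\zeta_i^k)^2=(1/p_i^k+1/p_n^k)/b$. With $J_k=n/w_k$ and $V=2/\min_i\pi_i$, it follows that

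$$|\zeta_i^k|\le J_k,\qquad \mathbb E_k(\zeta_i^k)^2\le V\ \text{ if }i\notin T,\qquad \mathbb E_k(\zeta_i^k)^2\ge J_k/b\ \text{ if }i\in T.\tag{3.2}$$

**Algorithm 2** ResetSGD

**Require:** base weights $\pi$ and reset rates $\lambda_k\in(0,1]$. Start with $T=\emptyset$. For $k=1,2,\dots$:

1. With probability $\lambda_k$, independently of the past, *reset*: put $T=\{1,\dots,n-1\}$.
2. Take one step of Algorithm 1 with the weights (3.1), and update the balances.
3. Release from $T$ every $i$ with $Y_i^kY_i^{k-1}\le0$.

The sampler stores $O(n)$ scalars and uses only its own draws.

**Proposition 3.1.** *Let $\lambda_k$ be non-increasing with $\lambda_k=O(1/(kw_k))$. Fix $i<n$, and let $A_k$ be the event that $i\in T$ at the end of iteration $k$. Then*

$$\mathbb E[(Y_i^k)^2;A_k^c]\le\frac C{\lambda_k},\qquad \mathbb E[|Y_i^k|;A_k]\le C\sum_{t\le k}\sqrt{\lambda_t}+Ck^{2\eta},$$

$$\mathbb P(A_k)\le C\sum_{t\le k}\sqrt{\frac{\lambda_tw_t}{k-t+1}}+C\sqrt{w_k}.$$

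For $\lambda_k=k^{\kappa-1}$ with $0<\kappa<\eta$, these bounds become

$$\mathbb E[(Y_i^k)^2;A_k^c]\le Ck^{1-\kappa},\quad \mathbb E[|Y_i^k|;A_k]\le Ck^{(1+\kappa)/2},\quad \mathbb P(A_k)\le Ck^{(\kappa-\eta)/2}.\tag{3.3}$$

## 4 CONVERGENCE ANALYSIS

### 4.1 Limit Law

**Theorem 4.1.** *Run ResetSGD with $\lambda_k=k^{\kappa-1}$, where $0<\kappa<\eta$. Then $p^k\to\pi$ and $\mathrm{cost}_k/k\to b\,c(\pi)$ in probability, and*

$$k^{\kappa/2}\sqrt{\mathrm{cost}_k}\;\nabla f(\bar x_k)\Rightarrow\sqrt{\mathcal E}\cdot\mathcal N\big(0,c(\pi)G(\pi)\big),$$

*where $\mathcal E$ is a standard exponential variable independent of the Gaussian vector.*

For weights converging to $\pi$ almost surely, Chen et al. obtain a Gaussian limit with the same covariance, but without the factor $k^{\kappa/2}$. Their hypothesis therefore cannot be weakened to convergence in probability. The trace of the covariance is still $\rho(\pi)$, so $p^\ast_{Hete}$ is the natural base whenever its entries are positive.

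### 4.2 Optimal Rates

The next theorem says that the product of the median error and a truncated mean error is at least of order $1/k$.

**Theorem 4.2.** *There are $c_0>0$ and $K_0$ such that the following holds for every admissible scheme, every $K\ge K_0$ and every $\epsilon\in[\sqrt{w_K/K},1/\sqrt K]$. If $\mathbb P(\mathrm{err}_k\le\epsilon)\ge1/2$ for all $K\le k\le2K$, then*

$$\max_{K\le k\le2K}\mathbb E\min\Big\{\mathrm{err}_k,\frac1{\sqrt{Kw_K}}\Big\}\ge\frac{c_0}{K\epsilon}.$$

ResetSGD attains this trade-off up to constants. By (3.3), its median error is $O(k^{-(1+\kappa)/2})$ and its mean error is $O(k^{-(1-\kappa)/2})$. The truncation in Theorem 4.2 determines how far the median can be pushed.

**Theorem 4.3.** *Let $\epsilon_k>0$ be non-increasing. Some admissible scheme has $\mathrm{err}_k=O_p(\epsilon_k)$ if and only if*

$$\epsilon_k\big/\sqrt{w_k/k}\to\infty.$$

*In that case ResetSGD attains the rate, with reset rates that do not depend on the functions or the costs.*

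**Theorem 4.4.** *For $0<q\le2$, put*

$$\epsilon_{k,q}=k^{-1/2}\,w_k^{\frac{(1-q)_+}{2(1+q)}}.$$

*There is $c_q'>0$ such that every admissible scheme has $\max_{K\le k\le2K}\|\mathrm{err}_k\|_{L^q}\ge c_q'\epsilon_{K,q}$ for all large $K$. The matching bound $\|\mathrm{err}_k\|_{L^q}=O(\epsilon_{k,q})$ is attained by ResetSGD if $q<1$, and by uniform sampling if $q\ge1$.*

### 4.3 Comparison with HeteRSGD

The error of HeteRSGD has exact order $k^{-1/2}$ in probability. ResetSGD is polynomially faster on every instance, even with uniform base weights. For $\beta=5/7$ and $\eta$ close to $1/7$, its exponent approaches $4/7$.

In mean square, however, the efficiency bound of Chen et al. holds without their convergence hypothesis.

**Proposition 4.5.** *Every admissible scheme satisfies*

$$\liminf_{k\to\infty}\ \mathbb E[\mathrm{cost}_k]\,\mathbb E[\mathrm{err}_k^2]\ge\rho(p^\ast_{Hete}).$$

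*Equality holds for $p_i^k=(1-w_k)p^\ast_{Hete,i}+w_k/n$.*

## 5 EXTENSION

For the last iterate, the variant HeteRSGD$_\beta$ of Chen et al. has an error of order $\sqrt{\alpha_k}$. Here too the optimal gain is essentially a factor $\sqrt{w_k}$.

**Theorem 5.1.** *(i) No admissible scheme has $\|x_k-x^\ast\|=O_p(\sqrt{\alpha_kw_k})$.*

*(ii) For every $\theta>0$, there is an admissible scheme, not depending on the functions or the costs, with $\|x_k-x^\ast\|=O_p(k^\theta\sqrt{\alpha_kw_k})$.*

Returning the balances to zero no longer removes the noise. The discounted sum $y_k$ remembers the area under each excursion, with a discount set by the unknown Hessian. We therefore cancel the noise against all polynomials of a fixed degree.

By decreasing $\theta$, assume $\theta=\eta/(l_\ast+1)$ for an integer $l_\ast\ge1$. Fix an integer $m\ge2/\theta$ and put

$$r_k=k^{(\beta-\eta)/2+\theta},\qquad\lambda_k=r_k^{-2}.$$

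A small $\gamma\in(0,1/(m+1))$ and a large $k_0$ are chosen in Appendix D. Let $[x]$ be the smallest power of two that is at least $x$.

**Algorithm 3** ResetSGD for the last iterate

Use the weights (3.1). Each index $i<n$ alternates between *free periods*, in which it is not throttled, and *repairs*. It starts in a free period. Write $\zeta^t=\zeta_i^t$.

1. **Trigger.** After each iteration $a\ge k_0$ of a free period, start a repair with probability $\lambda_a$, using a fresh coin. Let $z$ be the sum of $\zeta^t$ over that free period. On polynomials of degree at most $m$, maintain
$$\Lambda(P)=zP(a)+\sum_t\zeta^tP(t),\tag{5.1}$$
where $t$ runs over the iterations of the repair so far.
2. **Round of length $\ell$.** A round occupies iterations $s+1,\dots,s+\ell$. Let $P_0,\dots,P_m$ be the Lagrange polynomials for the nodes $t_j=s+j\lfloor\ell/(m+1)\rfloor$. At time $s$, compute $W_j(t_j):=\Lambda(P_j)$ for every $j$. From iteration $t_j+1$, throttle the index and update $W_j(t)=W_j(t-1)+\zeta^t$. Release it when $W_j(t)W_j(t_j)\le0$, or after $\lfloor\gamma\ell\rfloor$ iterations if that comes first. The index is not throttled at other times. The round *succeeds* if all $m+1$ sign changes occur.
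3. **Attempt of size $D$.** Run consecutive rounds of lengths $D,D/2,\dots,[a^{2\eta}]$. If a round fails, the attempt fails and stops at the end of that round.
4. **Repair.** Run consecutive attempts of sizes $D_l=[a^{\beta-\eta+l\theta}]$ for $l=0,\dots,l_\ast$, stopping at the first success. The repair fails if they all fail. In either case, begin a new free period.

## 6 CONCLUSION

Once IS weights may fluctuate, the best convergence rate in probability is set by the floor on the weights, and the sampling costs affect only constants. The gain comes with rare large errors, and Theorem 4.2 shows that these are unavoidable.

Our results are asymptotic for a fixed problem. The constants depend on $n$, and we make no empirical claim. The lower bounds concern ranges of iterations and do not constrain a scheme tuned to a single deadline. We leave open the removal of $k^\theta$ in Theorem 5.1, and the optimal rates for floors that decay faster than Assumption 2.3 allows.

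## References

Aolaritei, L., Van Parys, B. P. G., Lam, H., and Jordan, M. I. (2025). Stochastic optimization with optimal importance sampling. *arXiv:2504.03560*.

Armstrong, S. N. and Zeitouni, O. (2016). Local asymptotics for controlled martingales. *Annals of Applied Probability*, 26(3):1467–1494.

Chen, Z., Lu, J., Qian, H., Wang, X., and Yin, W. (2023). HeteRSGD: Tackling heterogeneous sampling costs via optimal reweighted stochastic gradient descent. In *AISTATS*, PMLR 206.

Chung, K. L. (1954). On a stochastic approximation method. *Annals of Mathematical Statistics*, 25(3):463–483.

Daubechies, I. and DeVore, R. (2003). Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order. *Annals of Mathematics*, 158(2):679–710.

El Hanchi, A., Stephens, D., and Maddison, C. (2022). Stochastic reweighted gradient descent. In *ICML*, pages 8359–8374.

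Evans, M. R. and Majumdar, S. N. (2011). Diffusion with stochastic resetting. *Physical Review Letters*, 106:160601.

Gürbüzbalaban, M., Ozdaglar, A., and Parrilo, P. A. (2021). Why random reshuffling beats stochastic gradient descent. *Mathematical Programming*, 186:49–84.

Gurel-Gurevich, O., Peres, Y., and Zeitouni, O. (2013). Localization for controlled random walks and martingales. *arXiv:1309.4512*.

Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. In *NeurIPS*, 26.

Mohri, C., Globerson, A., Kaplan, H., Koren, T., and Mansour, Y. (2026). Cost-aware learning. *arXiv:2604.28020*.

Papa, G., Bianchi, P., and Clémençon, S. (2015). Adaptive sampling for incremental optimization using stochastic gradient descent. In *ALT*, pages 317–331.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4):838–855.

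# Supplementary Materials

Constants $C$ may depend on the problem and on fixed parameters, but not on time. We use the following recursion bound, as in Chung (1954). For $0<a<1$, $c>0$ and real $s$,

$$0\le U_{k+1}\le(1-ck^{-a})U_k+Ck^{s-a}\ \text{ for large }k\quad\Longrightarrow\quad U_k=O(k^s).\tag{R}$$

It follows by induction, because $(1+1/k)^s=1+O(1/k)$.

## A PROOFS FOR RESULTS IN SECTION 2

*Proof of Lemma 2.4.* We follow the decomposition of Polyak and Juditsky (1992) and Chen et al. (2023, Appendix D), with constants that do not depend on the scheme.

Let $e_k=x_k-x^\ast$ and $\xi_k=g_k-\nabla f(x_k)$. For each fixed $k$, the floor gives a deterministic bound on $\|e_k\|$. For large $k$ we have $\|e_k-\alpha_k\nabla f(x_k)\|^2\le(1-\mu\alpha_k)\|e_k\|^2$. Jensen's inequality and the floor give

$$\mathbb E_k\|\xi_k\|^s\le Cw_k^{1-s}(1+\|e_k\|^s),\qquad s=2,4.$$

Since $\alpha_k/w_k\to0$, for large $k$,

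$$\mathbb E\|e_{k+1}\|^2\le(1-\mu\alpha_k/2)\mathbb E\|e_k\|^2+C\alpha_k^2/w_k.$$

Thus $\mathbb E\|e_k\|^2\le C\alpha_k/w_k$ by (R). For a fixed vector $x$ and a centered $Z$, expansion gives $\mathbb E\|x-Z\|^4\le\|x\|^4+8\|x\|^2\mathbb E\|Z\|^2+3\mathbb E\|Z\|^4$. Hence

$$\mathbb E\|e_{k+1}\|^4\le(1-\mu\alpha_k/2)\mathbb E\|e_k\|^4+C\alpha_k^3/w_k^2,$$

and $\mathbb E\|e_k\|^4\le C\alpha_k^2/w_k^2$.

Write

$$g_k=He_k+\xi_k^\ast+(\xi_k-\xi_k^\ast)+R_k,\qquad R_k=\nabla f(x_k)-He_k.$$

Here $\|R_k\|\le C\|e_k\|^2$. The term $\xi_k-\xi_k^\ast$ is a martingale difference with second moment at most $L^2\mathbb E\|e_k\|^2/w_k\le C\alpha_k/w_k^2$. Summing gives

$$kH(\bar x_k-x^\ast)+S_k=\sum_{j\le k}\frac{e_j-e_{j+1}}{\alpha_j}-\sum_{j\le k}(\xi_j-\xi_j^\ast)-\sum_{j\le k}R_j.$$

The first sum equals $e_1/\alpha_1-e_{k+1}/\alpha_k+\sum_{j=2}^k(\alpha_j^{-1}-\alpha_{j-1}^{-1})e_j$. The three sums therefore have $L^2$ norms

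$$O(k^{(\beta+\eta)/2}),\qquad O(k^{(1-\beta)/2+\eta}),\qquad O(k^{1-\beta+\eta}).$$

Replacing $kH(\bar x_k-x^\ast)$ by $k\nabla f(\bar x_k)$ adds at most $C\sum_{j\le k}\|e_j\|^2$, which obeys the third bound. By Assumption 2.3, all three bounds are $o(k^{(1-\eta)/2})$. This proves the first claim.

For $\delta_k=e_k-y_k$ we have $\delta_{k+1}=(I-\alpha_kH)\delta_k-\alpha_kR_k-\alpha_k(\xi_k-\xi_k^\ast)$. By convexity of the square, for large $k$,

$$\mathbb E\|\delta_{k+1}\|^2\le(1-\mu\alpha_k)\mathbb E\|\delta_k\|^2+\frac{\alpha_k}\mu\mathbb E\|R_k\|^2+C\frac{\alpha_k^3}{w_k^2}.$$

So $\|\delta_k\|_{L^2}\le C\alpha_k/w_k$, which is $o(\sqrt{\alpha_kw_k})$ because $3\eta<\beta$. □

*Proof of Lemma 2.5.* The case $X_0=0$ is immediate, so by symmetry let $X_0=x>0$. The overshoot at $\tau$ is at most $J$. Hence $X_{t\wedge\tau}+J$ is a nonnegative martingale with mean $x+J$, which gives the first two claims.

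Put $h=\sigma\sqrt s$. We may assume $h>x+J$. Let $\tau'$ be the minimum of $s$ and the exit time from $(0,h)$. Then $X_{\tau'}+J$ lies in $[0,3h]$ and has mean $x+J$. Therefore

$$\mathbb P(X_{\tau'}\ge h)\le\frac{x+J}h,\qquad \sigma^2\mathbb E\tau'\le\mathbb E(X_{\tau'}+J)^2\le3h(x+J).$$

If $\tau>s$, then $X_{\tau'}\ge h$ or $\tau'=s$. Markov's inequality finishes the proof. □

## B PROOFS FOR PROPOSITION 3.1 AND THEOREM 4.1

*Proof of Proposition 3.1.* Drop the index $i$, and let $U_k=\mathbb E[(Y^k)^2-J_k^2;A_k^c]$, with $U_0=0$. On $A_k^c$ there are two cases. Either the index was released at iteration $k$, so that $|Y^k|\le J_k$, or $A_{k-1}^c$ held and there was no reset at $k$. Since $J_k$ increases, (3.2) gives

$$U_k\le(1-\lambda_k)(U_{k-1}+V).$$

As $\lambda_k$ is non-increasing, induction gives $U_k\le V/\lambda_k$. The first bound follows because $J_k^2=O(kw_k)=O(1/\lambda_k)$.

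Let $B_t$ be the event that $A_{t-1}^c$ holds and there is a reset at $t$. By the first bound and the independence of the coin,

$$\mathbb E[|Y^{t-1}|+2J_k;B_t]\le C\sqrt{\lambda_t}+2J_k\lambda_t.$$

On $A_k$, some $B_t$ with $t\le k$ occurs and there is no release in iterations $t,\dots,k$. Apply Lemma 2.5 conditionally, with $J=J_k$ and $\sigma^2=J_t/b$. This yields

$$\mathbb E[|Y^k|;A_k]\le C\sum_{t\le k}(\sqrt{\lambda_t}+J_k\lambda_t),\qquad \mathbb P(A_k)\le C\sum_{t\le k}(\sqrt{\lambda_t}+J_k\lambda_t)\sqrt{\frac{w_t}{k-t+1}}.$$

Since $\lambda_t\le Ct^{\eta-1}$, the terms containing $J_k$ contribute $O(k^{2\eta})$ and $O(k^{(3\eta-1)/2})=O(\sqrt{w_k})$, respectively. □

*Proof of Theorem 4.1.* By (3.3), $p^k\to\pi$ in probability, and hence in $L^1$. The variables $N_i^k-bp_i^k$ are bounded martingale differences, so $\frac1k\sum_{j<k}N_i^j\to b\pi_i$ in probability. The law of large numbers for the costs gives $\mathrm{cost}_k/k\to b\,c(\pi)$. By Lemma 2.4 and Slutsky's theorem, it remains to prove

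$$\sqrt{\lambda_k}\,S_k\Rightarrow\sqrt{\mathcal E}\cdot\mathcal N(0,G(\pi)/b).\tag{B.1}$$

Let $t_k^\ast$ be the last reset up to time $k$. Since $\lambda_k\to0$ and $k\lambda_k\to\infty$, we have $\lambda_k(k-t_k^\ast)\Rightarrow\mathcal E$.

Take any deterministic $t=t(k)$ with $\lambda_k(k-t)\to x\in(0,\infty)$, and condition on $t_k^\ast=t$. This event involves only the coins at times $t,\dots,k$, so it does not change the law of the earlier history. By (3.3), $Y_i^{t-1}=O_p(\lambda_k^{-1/2})$. Also $J_k=o(\lambda_k^{-1/2})$.

Put $s=\lceil\sqrt{w_k}/\lambda_k\rceil$. By Lemma 2.5, given the earlier history, index $i$ remains throttled after $s$ iterations with probability $O_p(w_k^{1/4})$. Thus all indices are released by time $t+s$ with probability tending to one. At release, a balance has size at most $J_k$. Its further change up to time $t+s$ has second moment at most $Vs$. Hence $S_{t+s}=o_p(\lambda_k^{-1/2})$.

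Given that all indices are released, $S_k-S_{t+s}$ is a sum of $(x+o(1))/\lambda_k$ independent, uniformly bounded, centered vectors. Their covariances tend uniformly to $G(\pi)/b$. By the Lindeberg CLT, the conditional law of $\sqrt{\lambda_k}S_k$ tends to $\mathcal N(0,xG(\pi)/b)$.

This holds for every such sequence $t(k)$. The extended continuous mapping theorem, applied to the conditional characteristic functions, gives (B.1). □

## C PROOFS FOR RESULTS IN SECTIONS 4.2 AND 4.3

The next lemma serves for both the average and the last iterate. Its proof is a truncated, discrete form of Tanaka's formula.

**Lemma C.1.** *Let $B\ge1$, $w>0$, $0<N\le K$ and $R=\sqrt{N/w}$. Let $X_0,\dots,X_K$ be an adapted process with*

$$X_{t+1}=(1-a_t)X_t+Z_{t+1},$$

*where $a_t\in[0,\min\{1/2,B/N\}]$ is deterministic. Suppose the $Z_t$ are martingale differences with $|Z_t|\le B/w$ and conditional variances in $[1/B,B/w]$. If $B/w\le r\le R/2$ and $\mathbb P(|X_t|\le r)\ge1/4$ for all $t$, then*

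$$M:=\max_t\mathbb E\min\{|X_t|,R\}\ge\frac N{112B^2r}.$$

*Proof.* Define an even $C^1$ function by $\phi(0)=\phi'(0)=0$ and

$$\phi''(x)=\frac1{2r}\mathbf 1_{\{|x|<2r\}}-\frac1R\mathbf 1_{\{R<|x|<2R\}}.$$

Then $|\phi'|\le1$, $\phi'(x)=0$ for $|x|\ge2R$, and $0\le\phi(x)\le2\min\{|x|,R\}$.

Put $X_t'=(1-a_t)X_t$. If $|X_t|\ge4R$, then $\phi(X_t')=\phi(X_t)$. In every case, therefore,

$$\phi(X_t')\ge\phi(X_t)-4a_t\min\{|X_t|,R\}.$$

Since $|Z_{t+1}|\le r\le R/2$, Taylor's formula gives

$$\mathbb E\phi(X_{t+1})-\mathbb E\phi(X_t')\ge\frac{\mathbb P(|X_t|\le r)}{4Br}-\frac{B\,\mathbb P(|X_t|\ge R/2)}{2wR}\ge\frac1{16Br}-\frac{BM}N.$$

Summing over $t<K$ yields $K/(16Br)\le2M+5BKM/N\le7BKM/N$. □

Fix a unit eigenvector $u$ of $H$, with eigenvalue $h$, that is not orthogonal to all the $v_i$. Under any admissible scheme,

$$|\langle u,\xi_k^\ast\rangle|\le\frac C{w_k},\qquad \frac1C\le\mathbb E_k\langle u,\xi_k^\ast\rangle^2=\frac1b\sum_i\frac{\langle u,v_i\rangle^2}{p_i^k}\le\frac C{w_k}.\tag{C.1}$$

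*Proof of Theorem 4.2.* Apply Lemma C.1 with

$$X_t=\langle u,S_{K+t}\rangle,\quad a_t=0,\quad N=K,\quad w=w_K,\quad r=4K\epsilon.$$

The increment conditions follow from (C.1). For large $K$ we have $B/w\le r\le R/2$, because $3\eta<1$ and $w_K\to0$.

By Lemma 2.4, $|X_t|/(2K)$ is at most $\mathrm{err}_{K+t}$ plus a term of $L^2$ norm $o(\sqrt{w_K/K})$. Hence $\mathbb P(|X_t|\le r)\ge1/4$ for large $K$. Dividing the conclusion of Lemma C.1 by $K$ gives

$$2\max_{K\le k\le2K}\mathbb E\min\{\mathrm{err}_k,(Kw_K)^{-1/2}\}+o(K^{-1/2})\ge\frac1{448B^2K\epsilon}.$$

The remainder is negligible because $1/(K\epsilon)\ge K^{-1/2}$. □

*Proof of Theorem 4.3.* Suppose the ratio diverges, and put

$$\delta_k=\sup_{j\ge k}\frac{\sqrt{w_j/j}}{\epsilon_j}\downarrow0,\qquad\lambda_k=\min\Big\{1,\frac{\delta_k^2}{kw_k}\Big\}.$$

Proposition 3.1 gives

$$\mathbb P(A_k)\le C\sum_{t\le k}\frac{\delta_t}{\sqrt{t(k-t+1)}}+C\sqrt{w_k}\to0.$$

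Thus $S_k=O_p(\lambda_k^{-1/2})$ by (2.1). By Lemma 2.4, $\mathrm{err}_k=O_p(\sqrt{w_k/k}/\delta_k)=O_p(\epsilon_k)$.

Conversely, suppose $\mathrm{err}_k=O_p(\epsilon_k)$ and $\epsilon_K\le C\sqrt{w_K/K}$ along an infinite sequence of $K$. Along that sequence, monotonicity gives $\mathrm{err}_k=O_p(\sqrt{w_K/K})$ uniformly in $k\in[K,2K]$. So Theorem 4.2 applies with $\epsilon=B'\sqrt{w_K/K}$ for a large constant $B'$. It gives

$$\max_{K\le k\le2K}\mathbb E\min\{\sqrt{Kw_K}\,\mathrm{err}_k,1\}\ge c_0/B'.$$

But $\sqrt{Kw_K}\,\mathrm{err}_k=O_p(w_K)$ uniformly, so the left side tends to zero. This is a contradiction. □

*Proof of Theorem 4.4.* For the lower bound it suffices to treat $q\le1$, by monotonicity of $L^q$ norms. Put $\epsilon=\epsilon_{K,q}$. If $\mathbb P(\mathrm{err}_k>\epsilon)>1/2$ for some $k\in[K,2K]$, we are done. Otherwise, Theorem 4.2 and the inequality $x^q\ge R^{q-1}\min\{x,R\}$ give

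$$\max_{K\le k\le2K}\mathbb E[\mathrm{err}_k^q]\ge(Kw_K)^{(1-q)/2}\frac{c_0}{K\epsilon}=c_0\epsilon^q.$$

For the upper bound with $q<1$, take $\lambda_k=k^{\kappa-1}$ with $\kappa=\eta(1-q)/(1+q)$. By (3.3) and Hölder's inequality,

$$\mathbb E|Y_i^k|^q\le Ck^{q(1-\kappa)/2}+\mathbb E[|Y_i^k|;A_k]^q\,\mathbb P(A_k)^{1-q}\le Ck^{q(1-\kappa)/2}.$$

Now use (2.1) and Lemma 2.4. For $1\le q\le2$, uniform sampling has $\mathbb E\|S_k\|^2=O(k)$, and Lemma 2.4 applies again. □

*Proof of Proposition 4.5.* We have $\mathbb E\,\mathrm{cost}_k=b\sum_{j<k}\mathbb E\,c(p^j)$ and $\mathbb E\|S_k\|^2=\frac1b\sum_{j\le k}\mathbb E\operatorname{Tr}G(p^j)$. By the Cauchy–Schwarz inequality, their product is at least

$$\Big(\sum_{j<k}\mathbb E\sqrt{\rho(p^j)}\Big)^2\ge(k-1)^2\rho(p^\ast_{Hete}).$$

Lemma 2.4 gives the bound. For the stated weights, $c(p^j)$ and $G(p^j)$ converge to their values at $p^\ast_{Hete}$, which gives equality. □

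## D PROOFS FOR RESULTS IN SECTION 5

*Proof of Theorem 5.1(i).* Suppose such a scheme exists. With $u,h$ as in (C.1), put

$$X_t=\langle u,y_{K+t}\rangle/\alpha_K,\quad a_t=h\alpha_{K+t},\quad N=1/\alpha_K,\quad w=w_K.$$

By Lemma 2.4, $X_t=O_p(\sqrt{Nw})$ uniformly in $t\le K$. Take $r=B'\sqrt{Nw}$ for a large constant $B'$. Since $3\eta<\beta$, all hypotheses of Lemma C.1 hold for large $K$. It gives

$$\max_t\mathbb E\min\{|X_t|/R,1\}\ge\frac1{112B^2B'}.$$

This contradicts $|X_t|/R=O_p(w_K)$. □

For part (ii), first consider one repair started at $a\ge k_0$. It lasts $O(a^{\beta-\theta})$ iterations, so it ends before $2a$ if $k_0$ is large. By (3.2), its increments are bounded by some $J\le Ca^\eta$, and its throttled increments have variance at least $a^\eta/C$. In particular, $J\le C\sqrt\ell$ in every round.

For a real interval $I$, define

$$\|\Lambda\|_I=\sup\{|\Lambda(P)|:\ \deg P\le m,\ \sup\nolimits_I|P|\le1\}.$$

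The *initial norm* and *final norm* of a round are the values of $\|\Lambda\|_{[s,s+\ell]}$ at times $s$ and $s+\ell$. For an attempt or a repair, these terms refer to its first and last executed rounds. The constants in the next two lemmas do not depend on the functions or the costs.

**Lemma D.1.** *Condition on the history at the start of a round of length $\ell$ with initial norm $\nu$. Its final norm $\nu^+$ satisfies*

$$\mathbb E\nu^+\le C(\nu+\sqrt\ell),\qquad\mathbb E[\nu^+;\text{success}]\le C(\gamma\nu+\sqrt\ell),$$

*and*

$$\mathbb P(\text{failure})\le C\gamma^{-1/2}a^{-\eta/2}(\nu/\sqrt\ell+1).$$

*Here $C$ does not depend on $\gamma$, provided $k_0$ is large in terms of $\gamma$.*

*Proof.* The Lagrange polynomials are bounded on $I=[s,s+\ell]$ by a constant depending only on $m$. So $|W_j(t_j)|\le C\nu$. Freeze $W_j$ at its sign change, and let $\omega=\lfloor\gamma\ell\rfloor$. Lemma 2.5 gives the failure bound and $\mathbb E|W_j(t)|\le C(\nu+\sqrt\ell)$. On success, it also gives $|W_j(t_j+\omega)|\le J$.

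At the start of the round, $\Lambda(P)=\sum_jW_j(t_j)P(t_j)$. By summation by parts, at its end,

$$\Lambda(P)=\sum_jW_j(t_j+\omega)P(t_j+\omega)-\sum_j\sum_{t=t_j}^{t_j+\omega-1}W_j(t)\big(P(t+1)-P(t)\big)+\sum_{t\text{ unthrottled}}\zeta^tP(t),$$

where the last sum is over this round.

Suppose $\sup_I|P|\le1$. By equivalence of norms, the coefficients of $P$ in the basis $((t-s)/\ell)^j$ are bounded by $C$. Hence $|P(t+1)-P(t)|\le C/\ell$, and the supremum over $P$ of the middle term has mean at most $C\gamma(\nu+\sqrt\ell)$. The last term is a combination, with bounded coefficients, of $m+1$ martingale sums of variance at most $V\ell$. Its supremum has mean at most $C\sqrt\ell$. The supremum of the first term has mean at most $C(\nu+\sqrt\ell)$, and is at most $C\sqrt\ell$ on success. □

**Lemma D.2.** *For a suitable $\gamma$, conditionally on the history at the start of a repair, and with $Z=1+|z|/r_a$,*

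$$\mathbb P(\text{attempts }0,\dots,l\text{ all fail})\le CZa^{\theta-(\eta+l\theta)/2}\qquad(0\le l\le l_\ast),\tag{D.1}$$

$$\mathbb E[\text{final norm};\ \text{the repair succeeds}]\le CZa^{\eta+\theta}.\tag{D.2}$$

*Proof.* Suppose $I'$ begins where $I$ ends and $|I'|\ge|I|/2$. Then $\sup_I|P|\le C\sup_{I'}|P|$ for all $P$ of degree at most $m$. So the initial norm of a round is at most $C$ times the final norm of the preceding round, even across attempts. By Lemma D.1 we can fix $\gamma$, and then $k_0$, so that the next initial norm $\nu'$ within an attempt satisfies

$$\mathbb E[\nu';\text{success}]\le\nu/4+C\sqrt\ell.$$

Consider an attempt of size $D$ with initial norm $\nu_0$. Its round $j$ has length $\ell_j=2^{-j}D$ and initial norm $\nu_j$. Iterating the last inequality gives

$$\mathbb E[\nu_j;\text{round }j\text{ is run}]\le\sqrt{\ell_j}\,\big(2^{-j}\nu_0/\sqrt D+C\big).$$

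There are $O(\log a)$ rounds. Put $Q=\nu_0+\sqrt D\log a$. Summing the bounds of Lemma D.1 over the rounds gives

$$\mathbb P(\text{the attempt fails})\le Ca^{-\eta/2}Q/\sqrt D,\qquad\mathbb E[\text{final norm}]\le CQ.\tag{D.3}$$

A successful attempt ends with a round of length $[a^{2\eta}]$, so

$$\mathbb E[\text{final norm};\ \text{the attempt succeeds}]\le Ca^\eta Q/\sqrt D.\tag{D.4}$$

Let $Q_l$ be the value of $Q$ for attempt $l$, and put $M_l=\mathbb E[Q_l;\text{attempt }l\text{ is run}]$. Then $M_0=|z|+\sqrt{D_0}\log a\le CZr_a$. By (D.3) and $\theta<\eta$,

$$M_{l+1}\le CM_l+Ca^{-\eta/2}\sqrt{D_{l+1}/D_l}\,(\log a)\,M_l\le CM_l.$$

As $l_\ast$ is fixed, $M_l\le CZr_a$ for all $l\le l_\ast$. Substituting into (D.3) and (D.4) proves both claims. □

*Proof of Theorem 5.1(ii).* Fix $i<n$ and an eigenvalue $h$ of $H$, and put

$$\Phi(t)=\alpha_t\prod_{j=t+1}^k(1-h\alpha_j),\qquad t\le k.$$

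By Lemma 2.4, (2.1) and diagonalization of $H$, it suffices to show

$$\sum_{t\le k}\Phi(t)\zeta^t=O_p(\alpha_kr_k).\tag{D.5}$$

**The kernel.** Let $\partial$ denote the forward difference. For $t$ beyond a fixed constant, $\partial\Phi=\psi\Phi$, where

$$\psi(t)=(1+1/t)^{-\beta}\big(1-h\alpha_1(t+1)^{-\beta}\big)^{-1}-1>0.$$

In that range $\Phi$ is positive and increases to $\alpha_k$. For $t\le k-\frac12k^\beta\log^2k$, we have $|\Phi(t)|\le Ce^{-(\log^2k)/C}$. In particular, $\sum_{t<k}|\partial\Phi(t)|\le C\alpha_k$.

On the complex disc of radius $t/2$ around a large $t$, the function $\psi$ is analytic and $O(t^{-\beta})$. Cauchy's estimates give $\partial^j\psi(t)=O(t^{-\beta-j})$. By induction with the discrete Leibniz rule,

$$|\partial^j\Phi(t)|\le C\alpha_kk^{-j\beta}\qquad(j\le m+1,\ \ k/2\le t\le k-j).\tag{D.6}$$

**Free periods.** Let $F_t$ be the sum of the increments in the current free period through iteration $t$, with $F_t=0$ if iteration $t$ belongs to a repair. For $t>k_0$,

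$$\mathbb EF_t^2\le(1-\lambda_{t-1})\mathbb EF_{t-1}^2+V.$$

So $\mathbb EF_t^2\le Cr_t^2$ by (R). Since the trigger uses a fresh coin,

$$\mathbb E[Z;\text{a repair starts at }a]\le C\lambda_a.\tag{D.7}$$

Let $F_t'=0$ if a repair starts at $t$, and $F_t'=F_t$ otherwise, with $F_0'=0$. Extend (5.1) to arbitrary functions. If no repair is unfinished at time $k$, then

$$\sum_{t\le k}\Phi(t)\zeta^t=\sum_{t\le k}\Phi(t)(F_t'-F_{t-1}')+\sum_{\text{repairs}}\Lambda(\Phi).\tag{D.8}$$

By summation by parts, the first sum on the right has mean absolute value at most $C\alpha_kr_k$.

**Unfinished and failed repairs.** Suppose a repair started at $a\le k$ is in attempt $l$ at iteration $k+1$. Then $k-a\le Ck^{\beta-\eta+l\theta}$, and its earlier attempts have failed. By (D.1) and (D.7), the probability of an unfinished repair is at most

$$Ck^{-2\theta}+C\sum_{l=1}^{l_\ast}k^{(l-2)\theta}\,k^{\theta-(\eta+(l-1)\theta)/2}=O(k^{-\theta}).$$

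Call a repair *recent* if it starts in $[k-k^\beta\log^2k,\,k]$. By (D.7), the expected sum of $Z$ over recent repairs is at most $Ck^{\eta-2\theta}\log^2k$. By (D.1) with $l=l_\ast$, some recent repair fails with probability $O(k^{-\theta/2}\log^2k)$. We may therefore restrict attention to the event that no repair is unfinished and all recent repairs succeed.

**Completed repairs.** The absolute values of the coefficients in (5.1), summed over all repairs, total at most $\sum_{t\le k}|\zeta^t|\le Ck^2$. Older repairs end before $k-\frac12k^\beta\log^2k$. By the decay of $\Phi$, they contribute $o(\alpha_k)$ to (D.8).

A recent repair occupies an interval $[a,a']$ of length $O(k^{\beta-\theta})$. Consider the Newton polynomial

$$P(t)=\sum_{j=0}^m\binom{t-a}j\partial^j\Phi(a).$$

By (D.6), $\sup_{[a,a']}|P|\le C\alpha_k$. At each integer $t\in[a,a']$, the remainder in Newton's formula satisfies

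$$|\Phi(t)-P(t)|\le C\binom{t-a}{m+1}\alpha_kk^{-(m+1)\beta}\le C\alpha_kk^{-(m+1)\theta}\le C\alpha_kk^{-2}.$$

Therefore

$$\sum_{\text{recent}}|\Lambda(\Phi)|\le C\alpha_k\Big(1+\sum_{\text{recent, successful}}\text{final norm}\Big).$$

By (D.2), the last sum has mean $O(k^{2\eta-\theta}\log^2k)$. This is $o(r_k)$ because $5\eta<\beta$. Hence (D.5) holds, and $\alpha_kr_k\asymp k^\theta\sqrt{\alpha_kw_k}$. □
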